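# Learning random monotone formulas

Claude

*Autonomous unpublished manuscript*

**Abstract**

Take a tree of AND and OR gates of polynomial size and any depth, and write an independent random variable from $x_1,\dots,x_n$ at each leaf. We give a polynomial-time algorithm that, with high probability, learns the resulting function to any fixed inverse-polynomial accuracy from uniform examples on a slice $\{x:|x|=pn\}$, where $1/3\le p\le 2/3$. The tree is unknown and may be chosen by an adversary, provided that every leaf has inverse-polynomial influence in it under the $p$-biased measure. Under the uniform distribution on the whole cube, the algorithm handles every polynomial-size tree whose levels are homogeneous, with no condition on depth or influences. It also handles every polynomial-size tree of depth at most $\log n/(3\log\log n)$ whose leaves have inverse-polynomial influence. This carries the average-case learnability of monotone DNF from depth two to unbounded depth.

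## 1 Introduction

**1.1 Motivation and background.** A monotone formula consists of a *shape*, which is a tree of AND and OR gates, and a *labelling*, which writes a variable at each leaf. If no variable is repeated, the formula is learnable in polynomial time from random examples under any product distribution [Sch94].

Repeated variables change the picture. Formulas with negations are cryptographically hard to learn [KV94], and so are monotone circuits under the uniform distribution [DLM+09]. Polynomial-time statistical query algorithms fail on monotone formulas of depth three [FLS11], and even of depth two [FG26].

Jackson, Lee, Servedio and Wan [JLSW08] showed that at depth two the difficulty disappears when the labelling is random. Their result allows any polynomial size, so each variable may occur polynomially many times. It leaves open whether this is special to DNF, or whether random labels make formulas easy at every depth. We prove the latter for monotone shapes that have no leaf of negligible influence.

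**1.2 Previous work.** Jackson and Servedio learned random log-depth decision trees [JS05] and random monotone DNF of subquadratic size [JS06]. Random monotone DNF of any polynomial size were learned in [JLSW08] and by Sellie [Sel08], who later allowed negations [Sel09]. Cheng [Che26] recently gave a polynomial-time learner for random automata.

For deep formulas, the polynomial-time algorithms closest to ours assume that no variable is repeated [GKS93, Sch94, MS19]. Without that assumption, the general bounds are quasipolynomial time at constant depth [LMN93] and time $2^{\tilde O(\sqrt n)}$ for monotone functions at constant accuracy [BT96]. We know of no published polynomial-time learner for randomly labelled formulas of arbitrary polynomial size beyond depth two.

**1.3 Our results.** Let $\mu_p$ be the measure under which bits are independently 1 with probability $p$. The *influence* of a leaf is the probability that flipping it flips the output when the leaf values are drawn from $\mu_p$. It does not depend on the labelling.

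**Theorem 1. [Informally]** *Fix a constant $a$, and let $p\in[1/3,2/3]$. Let $F$ be any shape with at most $n^a$ leaves, each of influence at least $n^{-a}$ under $\mu_p$. Then a random labelling of $F$ is learnable in polynomial time, with error and failure probability $n^{-a}$, from uniform examples on the slice $\{x:|x|=pn\}$.*

The learner is not told $F$. The shape may be unbalanced, may mix narrow and wide gates, and may have leaves at every depth.

We work on slices because a deep shape can have a very sharp threshold, and then the interesting part of the function lives on a few slices. Treating slices one at a time gives results for the cube. Call a shape *homogeneous* if all leaves have the same depth and gates of equal depth have equal type and fan-in.

**Corollary 2.** *Fix constants $a$ and $e$. A randomly labelled shape with at most $n^a$ leaves is learnable in polynomial time under the uniform distribution on $\{0,1\}^n$, with error and failure probability $n^{-e}$, in each of the following cases.*

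1. *Every leaf has influence at least $n^{-a}$ under $\mu_p$ whenever $|p-1/2|\le(\log n)/\sqrt n$.*
2. *The depth, with unbounded fan-in, is at most $\log n/(3\log\log n)$, and every leaf has influence at least $n^{-a}$ under $\mu_{1/2}$.*
3. *The shape is homogeneous.*

At depth two, case 3 is the model of [JLSW08], except that a term may repeat a variable. With adversarial labels, homogeneous shapes compute every monotone formula of fan-in two and logarithmic depth. Unlike [JLSW08], we do not output a formula, and the exponent of our running time depends on the accuracy exponent.

**1.4 Our technique.** We start from the idea of [JLSW08] that a Fourier coefficient of large constant degree identifies a small group of leaves. We show that this holds at any depth. Comparing signs of coefficients then tells whether two groups meet at an AND gate or an OR gate. For read-once formulas this relation determines the function [Gur77], a fact that their learning algorithms exploit [AHK93, Sch94].

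Here the relation is not determined by the function. For example,
$$(x\wedge u)\vee\big(x'\wedge(x\vee w)\big)=\big(x\vee(x'\wedge w)\big)\wedge(x'\vee u),$$
and the subformulas $u,w$ meet at an OR on the left and at an AND on the right. Such coincidences occur at about a $1/n$ fraction of locations. They cannot be ignored, since the total influence of a deep shape can be much larger than $n$.

We therefore do not reconstruct the tree. To predict $f(x^*)$ we solve a game with polynomially many positions, in which one player argues for each value. The players take turns pointing at gates by naming groups of variables, and a referee checks each move against the estimated coefficients. The player who is right can always move by following a smallest certificate, while her opponent is forced deeper on every turn. The game is loosely inspired by [KW90].

Section 3 analyzes the referee's tests under three conditions on the labelling. Section 4 analyzes the game under two more. Section 5 shows that a random labelling satisfies all five, and Section 6 proves the main results.

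## 2 Preliminaries

**The model.** By bracketing wide gates, we take $F$ to be a binary tree with leaf set $[N]$, and we identify it with its read-once function. A labelling is a map $\pi:[N]\to[n]$. The target is $f(x)=F(x_\pi)$, where $x_\pi=(x_{\pi(1)},\dots,x_{\pi(N)})$.

Fix $p\in[1/3,2/3]$ with $pn$ an integer, and let $\Omega=\{x:|x|=pn\}$. Unless stated otherwise, $x$ is uniform on $\Omega$ and $y\in\{0,1\}^N$ is drawn from $\mu_p$. A *restriction* $\rho$ fixes some variables, and an *assignment* $z$ fixes some leaves. Fourier coefficients refer to the basis $\phi_T(y)=\prod_{i\in T}\phi(y_i)$, where $\phi(t)=(t-p)/\sqrt{p(1-p)}$.

**Constants.** We assume $N\le n^a$ and that all influences are at least $n^{-a}$, where $a\ge 10$ is an integer. Put $c=100a$ and $\eta=10^{-4}$. Choose constants
$$c\ll b\ll k_0\ll k\ll r\ll s_2\ll s_1\ll s\ll L\ll M\ll d,$$
each a multiple of 10 that is large enough in terms of the earlier ones. Put $\gamma=1/(1000k_0)$ and $\nu=n^{-20b}$. We write negl for $O(n^{-10b})$. Implicit constants depend only on $a$, and $n$ is large.

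**Sets of leaves.** Two leaves *meet* at their lowest common ancestor. For a gate type $g$, let $\bar g$ be the other type. Disjoint sets $T,T'$ are *$g$-joined* if every leaf of $T$ meets every leaf of $T'$ at a $g$-gate.

A subtree *hangs off* $T$ if it contains no leaf of $T$ but its sibling does. It is *passive* if it is true and its parent is an AND, or if it is false and its parent is an OR. For $T\neq\emptyset$, let $A_T$ be the event that all subtrees hanging off $T$ are passive. Differentiating the polynomials $uw$ and $u+w-uw$ gate by gate gives
$$\partial_TF=\operatorname{sgn}(T)\cdot\mathbf 1[A_T]$$
for a sign $\operatorname{sgn}(T)$. In particular, $A_T$ does not depend on how consecutive gates of one type are bracketed. Put
$$q(T\mid z)=\Pr_y[y\in A_T\mid z],\qquad \bar q(T\mid\rho)=\Pr_x[x_\pi\in A_T\mid\rho].$$
Thus $q(\{i\})$ is the influence of $i$. Also $|\hat F(T)|=(p(1-p))^{|T|/2}q(T)$ and $\sum_{T'\supseteq T}\hat F(T')^2\le q(T)$.

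A nonempty set is *strong* if it is contained in a set $T$ with $|T|\le 2s$ and $q(T)\ge n^{-3a}$. By Parseval's identity there are $O(n^{6a})$ strong sets. A *window* is a union of two strong sets, possibly equal. The next two lemmas are proved in Appendix A.

**Lemma 3.**

(a) *$q(T\cup T'\mid z)\ge q(T\mid z)\,q(T'\mid z)$.*

(b) *If $\emptyset\ne W\subseteq T$, some assignment to $T\setminus W$ together with $A_T$ implies $A_W$. Hence $q(W\mid z)\ge3^{-|T|}q(T\mid z)$ if $z$ avoids $T$.*

(c) *The product $\operatorname{sgn}(T)\operatorname{sgn}(T')\operatorname{sgn}(T\cup T')$ is $+1$ for AND-joined sets and $-1$ for OR-joined sets.*

(d) *If $z$ fixes $j\ge1$ leaves of a subtree, then each value that the subtree can take given $z$ has conditional probability at least $(n^{-a}/3)^{2j}$.*

(e) *If $|T|\ge s/2$ and $q(T)\ge n^{-3b}$, then $T$ has a strong subset of size $s_1$.*

**Lemma 4.** *Let $A$ be an event under $\mu_p$, and let $A_z$ be its indicator with $z$ substituted.*

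(a) *There is a set $\Gamma(A)$ of at most $n^{0.05}$ coordinates such that, for every $z$ of size at most $d$ and every unfixed $i\notin\Gamma(A)$,*
$$\sum_{T\ni i,\ |T|\le d}\widehat{A_z}(T)^2\le n^{-0.04}\big(\Pr[A\mid z]+\nu\big)^2 .$$
*In particular, fixing $i$ multiplies $\Pr[A\mid z]+\nu$ by $1\pm O(n^{-0.02})$.*

(b) *Let $\theta\ge\nu$. The probability that $y\in A$ and that $\Pr[A\mid y_Z]\le\theta$ for some $Z$ of size at most $d$ is at most $\theta\cdot\operatorname{polylog}n$.*

For a window $X$, let $\Gamma(X)$ be the union of $X$ and all $\Gamma(A_W)$ with $\emptyset\ne W\subseteq X$. A leaf of a set $\Gamma$ *collides* if another leaf of $\Gamma$ has the same label. We call $\Gamma$ *tidy* if at most $c$ of its leaves collide.

## 3 Low-order coefficients and the structure of the tree

For a set $S$ of variables that $\rho$ does not fix, define
$$D(S\mid\rho)=\sum_{\sigma\in\{0,1\}^S}(-1)^{|S|-|\sigma|}\,\mathbf E_x[f(x)\mid x_S=\sigma,\ \rho].$$
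This is the analogue of a Fourier coefficient on the slice. We omit $\rho$ when it is empty.

**3.1 Three conditions.** In Sections 3 and 4 we assume the following about $\pi$.

**(C1)** In every window $X$, at most $c$ leaves can be marked *spoiled* so that each unspoiled leaf has a label unique in $X$ and the following holds. Let $U\subseteq X$ be unspoiled, and let $\rho$ have size at most $L$ and avoid $\pi(U)$. Then
$$\bar q(U\mid\rho)\le O\big(\bar q(W\mid\rho)\big)+\text{negl}\qquad(\emptyset\ne W\subseteq U),\tag{1}$$
and if $|U|>k_0$,
$$\big|D(\pi(U)\mid\rho)-\operatorname{sgn}(U)\,\bar q(U\mid\rho)\big|\le n^{-0.01}\max_{W\subseteq U,\ |U\setminus W|\le k_0}\bar q(W\mid\rho)+\text{negl}.\tag{2}$$

**(C2)** Let $W$ be a nonempty subset of a window $X$, and let $\Gamma\supseteq\Gamma(X)$ be tidy. Let $\rho$ have size at most $L+c$ and fix the labels of all colliding leaves of $\Gamma$. If $z$ is the assignment that $\rho$ induces on $\Gamma$, then $\bar q(W\mid\rho)\ge q(W\mid z)/2-\text{negl}$.

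**(C3)** If $s/2\le|S|\le s$ and $|D(S)|\ge n^{-b}/2$, then $\pi$ maps some set $T$ of $|S|-k$ leaves with $q(T)\ge n^{-3b}$ injectively into $S$.

With $W$ and $\Gamma$ as in (C2), call $W$ *feasible* under $\rho$ if some $y\in A_W$ agrees on $\Gamma$ with $x_\pi$ for some $x\in\{0,1\}^n$ consistent with $\rho$. This holds in particular when $\bar q(W\mid\rho)>0$.

**Lemma 5.** *If $\rho$ has size at most $c$ and $W$ is feasible under $\rho$, then $\bar q(W\mid\rho)\ge n^{-b/2}$.*

*Proof.* Extend $\rho$ by the values of $x$ on the labels of the colliding leaves. This extension has constant conditional probability. It induces an assignment $z$ of at most $2c$ leaves with $q(W\mid z)>0$. Lemma 3 gives $q(W\mid z)\ge(n^{-a}/3)^{4c}q(W)$ and $q(W)=\Omega(n^{-6a})$. Now apply (C2). ∎

**3.2 The tests.** The tests use estimates of $D$. Their negligible errors are absorbed by (2) and by the factor $1/2$ in (C3).

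A *probe* is a set $S$ of variables. A set of leaves is an *origin* of $S$ if $\pi$ maps it bijectively onto $S$.

- A probe $S$ is *alive* under $\rho$ if for every set $Y$ of at most $c$ variables, some $U\subseteq S\setminus Y$ avoiding $\rho$ has $|D(U\mid\rho)|\,n^{-\gamma|S\setminus U|}\ge n^{-b}$. It is *weakly alive* if this holds with threshold $n^{-2b}$.

- For disjoint sets of variables $V,V'$, choose $U\subseteq V$ and $U'\subseteq V'$ to maximize the absolute value of
$$D(U)\,D(U')\,D(U\cup U')\,n^{-\gamma(|V\setminus U|+|V'\setminus U'|)}.\tag{3}$$
If this absolute value is at least $n^{-2b}$, the *verdict* on $(V,V')$ is AND when (3) is positive and OR when it is negative. Otherwise there is no verdict.

- A pair $(S,S')$ *shows* $g$ if there are disjoint $r$-sets $V\subseteq S$ and $V'\subseteq S'$ such that $(V\setminus Y,V'\setminus Y)$ has verdict $g$ for all $Y$ of size at most $c$.

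- Suppose $(S,S')$ does not show $\bar g$. It is a *$g$-link* if $S\cup S'$ is alive under the empty restriction. It is a *$g$-link relative to* a set $J$ of variables if $S$ and $S'$ are both weakly alive under some $\tau\in\{0,1\}^J$.

**3.3 What the tests reveal.**

**Lemma 6.** *Let $S$ have size at least $s_2$ and an origin $T$ inside a window, and let $\rho$ have size at most $L$. Call $W\subseteq T$ usable if it is nonempty and unspoiled and its labels avoid $\rho$. Its value is $\bar q(W\mid\rho)\,n^{-\gamma|T\setminus W|}$.*

(a) *If $S$ is alive (weakly alive) under $\rho$, then some usable $W$ has value at least $n^{-b-1}$ (respectively $n^{-2b-1}$). In particular $|T\setminus W|\le k$.*

(b) *If some usable $W$ has value at least $n^{-b+1}$ (respectively $n^{-2b+1}$), then $S$ is alive (weakly alive) under $\rho$.*

*Proof.* For (a), let $Y$ be the labels of the spoiled leaves. The resulting $U$ has more than $k_0$ elements, because $D=O(1)$. Apply (2) and use $\gamma k_0=0.001$.

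For (b), fix $Y$ and let $W'$ have the largest value among usable sets whose labels avoid $Y$. By (1), this value is at least $\Omega(n^{-\gamma c})$ times that of $W$, so $|W'|>k_0$. By maximality, deleting at most $k_0$ leaves from $W'$ raises $\bar q$ by a factor of at most $n^{0.001}$. So (2) gives $|D(\pi(W')\mid\rho)|\ge\bar q(W'\mid\rho)/2$. ∎

**Lemma 7.** *Let $S,S'$ have size at least $s_2$ and strong origins $T,T'$. Let $\Gamma\supseteq\Gamma(T\cup T')$ be tidy, and let $J$ be the set of labels of its colliding leaves.*

(a) *If $T,T'$ are $g$-joined, then $(S,S')$ does not show $\bar g$.*

(b) *If $(S,S')$ is a $g$-link, or a $g$-link relative to $J$, then all but an $\eta$ fraction of the pairs in $T\times T'$ meet at $g$-gates.*

*Proof.* Work in the window $T\cup T'$, and identify unspoiled leaves with their labels. Let $V\subseteq T$ and $V'\subseteq T'$ be unspoiled, $g$-joined, and of size at least $r-c$. For nonempty $U,U'$, let $P(U,U')$ be expression (3) with $\bar q$ in place of $D$. Let $P^*$ be its maximum.

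We claim that (3) equals $\pm P(U,U')$ up to an error $o(P^*)+\text{negl}$, with the sign that Lemma 3(c) assigns to $g$. If $U$ or $U'$ has at most $3k_0$ elements, the power of $n$ makes both quantities negligible. Otherwise apply (2) to the three factors. Apart from negl, each error term is at most $n^{-0.01}$ times a product of three values of $\bar q$, on sets from which at most $3k_0$ leaves in total have been deleted. Delete all these leaves from all three sets. By (1), the term is $O(n^{-0.01+0.003}P^*)+\text{negl}$. This proves the claim.

Consequently the verdict on $(V,V')$ is never $\bar g$, and it is $g$ if $\bar q(V\cup V')=\Omega(n^{-b/2})$. Taking $Y$ to be the spoiled labels proves (a).

For (b), we first find an unspoiled $W\subseteq T\cup T'$ that omits at most $2k$ leaves and is feasible under the empty restriction. For a $g$-link, apply Lemma 6(a) to an origin of $S\cup S'$ inside $T\cup T'$.

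For a link relative to $J$, Lemma 6(a) gives $W_1\subseteq T$ and $W_2\subseteq T'$ with $\bar q(W_i\mid\tau)>0$. Let $z$ be the assignment that $\tau$ induces on $\Gamma$. Then $q(W_i\mid z)>0$, so $q(W_1\cup W_2\mid z)>0$ by Lemma 3(a). The leaves of $\Gamma$ that $z$ leaves unfixed have distinct labels. Hence $W=W_1\cup W_2$ is feasible.

By Lemma 5 and (1), every nonempty subset of $W$ has $\bar q=\Omega(n^{-b/2})$. Suppose the conclusion of (b) fails. Since $s_2\gg r\gg k$, the Kővári–Sós–Turán theorem [KST54] gives $\bar g$-joined $r$-sets in $T\cap W$ and $T'\cap W$. By the claim, applied to $\bar g$, the pair $(S,S')$ shows $\bar g$. This is a contradiction. ∎

## 4 Hypothesis formation

**4.1 The game.** Fix an input $x^*\in\Omega$. Player 1 has type AND, player 0 has type OR, and player 1 moves first. Each player has an *anchor*, a list of probes that is initially undefined. Lists may repeat entries, and fractions count multiplicity. A turn of player $\beta$ has four steps.

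1. Player $\beta$ names $sM$ probes of size $s$.
2. The opponent replaces each by a subset of size $s_1$. Call the resulting list $\mathcal L$.
3. Player $\beta$ loses unless all the following checks pass. Checks against an undefined anchor are skipped.
   - **(R0)** All but an $\eta$ fraction of the named probes are alive under the empty restriction.
   - **(R1)** All but an $\eta$ fraction of $\mathcal L$ is alive under $\rho$. This is required for every $\rho$ consistent with $x^*$ that either has size at most $c$, or has size at most $L$ and assigns only the value $1-\beta$.
   - **(R2)** At least 99% of the pairs in $\mathcal L\times\mathcal L$ are links of $\beta$'s type. The same holds in $\mathcal L\times(\beta\text{'s anchor})$.
   - **(R3)** For every choice of sets $J_S$ of at most $c$ variables, one for each entry $S$ of $\mathcal L$, at least 99% of the pairs $(S,S')$ in $\mathcal L\times(\text{opponent's anchor})$ are links of the opponent's type relative to $J_S$.
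4. The opponent selects a tenth of $\mathcal L$ and a subset of size $s_2$ of each selected probe. These subsets become $\beta$'s anchor.

A position consists of constantly many sets of constant size, so there are polynomially many positions. Each check takes polynomial time. Backward induction therefore decides in polynomial time whether player 1 can force a win in finitely many turns.

**4.2 Moves that follow a certificate.** Let $y^*=x^*_\pi$. We describe the case $F(y^*)=1$. For the other case, exchange AND with OR and 0 with 1 in everything that follows. Section 3 treats the two gate types alike.

For a node $v$ that is true at $y^*$, let $\kappa(v)$ be the least number of true leaves that force $v$ to be true. The *certificate* $\mathcal C$ contains the root, both children of each of its AND gates, and one true child minimizing $\kappa$ for each of its OR gates. Thus each $v\in\mathcal C$ lies above $\kappa(v)$ leaves of $\mathcal C$, and incomparable nodes of $\mathcal C$ meet at an AND gate.

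A *base* is a lowest node $u\in\mathcal C$ with $\kappa(u)>L$. It has $\kappa(u)\le2L$, and distinct bases are incomparable.

**(C4)** For every $v\in\mathcal C$ and every set $Z$ of at most $2L$ leaves, the following event has probability at least $n^{-5a}$ given $y^*_Z$: all subtrees that hang at AND gates off the path from the root to $v$ are true.

The next lemma is proved in Appendix B.

**Lemma 8.** *For each base $u$ there is a list $\mathcal H(u)$ of $sM$ strong sets of size $2s$, determined by $F$, $p$ and $y^*$. It is divided into $s$ units of $M$ sets each. Each unit has a territory, which contains its sets and is a union of disjoint subtrees rooted at nodes of $\mathcal C$ below $u$. Assuming (C4), the following hold.*

**(H1)** *Territories are pairwise disjoint. Hence sets in different units are AND-joined.*

**(H2)** *Let $Z$ have at most $2L$ leaves, at most $2c$ of them true at $y^*$. All but an $\eta$ fraction of the sets $T\in\mathcal H(u)$ satisfy $T\cap Z=\emptyset$ and $q(T\mid y^*_Z)\ge n^{-b/4}$.*

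**(H3)** *Let $T\in\mathcal H(u)$ and $|Z|\le2c$. There is an assignment $z$ to $Z$ that agrees with $y^*$ outside $T$'s territory and has $q(T\setminus Z\mid z)>0$. Moreover, each subtree of the territory that can be false given $y^*_Z$ can be false given $z$.*

Take at most two lists $\mathcal H(u)$ and at most two further strong sets. Their *scene* is the union of $\Gamma(T\cup T')$ over all pairs $T,T'$ of these sets, including $T=T'$.

**(C5)** Every scene is tidy.

**4.3 The player who is right wins.**

**Theorem 9.** *Assume (C1)–(C5) and $\kappa(\mathrm{root})>L$. Then player $f(x^*)$ can force a win in finitely many turns.*

*Proof.* We give a strategy for player 1 ("she") against player 0 ("he") that works whoever moves first. The *exit* $e(i)$ of a leaf $i$ is the last node of $\mathcal C$ on the path from the root to $i$. It is either $i$ itself or an OR gate.

On each of her turns she has a base $u$ satisfying the following invariant.

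> Every probe in his anchor has a strong origin, and the exits of all leaves of these origins are OR gates above $u$.

Before he has an anchor, any base will do. For each $T\in\mathcal H(u)$, she names the labels of $s$ unspoiled leaves of $T$.

*Her moves pass (R0) and (R1).* Given $\rho$, extend it by $x^*$ on the labels of the colliding leaves in the scene of $\mathcal H(u)$. The extension has constant conditional probability. It induces an assignment $y^*_Z$ to which (H2) applies. By Lemma 3(b) and (C2), all but an $\eta$ fraction of the sets $T$ have labels avoiding $\rho$ and satisfy $\bar q(W\mid\rho)=\Omega(n^{-b/4})$ for every nonempty $W\subseteq T$. Lemma 6(b) then applies both before and after he shrinks her probes.

*Her moves pass (R2).* Her anchor comes from a list $\mathcal H(u')$, where $u'$ is equal to $u$ or incomparable with it. In either product of lists, all but a $1/s$ fraction of the pairs are AND-joined by (H1). By Lemma 7(a), these do not show OR.

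Let $Z$ be the set of colliding leaves in the scene of $\mathcal H(u)$ and $\mathcal H(u')$. For all but an $11\eta$ fraction of the pairs, both sets $T,T'$ satisfy the conclusion of (H2). Then every nonempty subset of $T\cup T'$ is feasible by Lemma 3(a,b). By Lemmas 5 and 6(b), the union of the two probes is alive.

*Her moves pass (R3).* By the invariant, her origins are OR-joined to those of his anchor. So no pair shows AND.

Fix the sets $J_S$. Consider a pair $(S,S')$, where $S$ comes from $T\in\mathcal H(u)$ and $S'$ has origin $T'$. Let $\Gamma$ be the scene of $\mathcal H(u)$ and $T'$. Discard the pair in either of two cases.

- The probe from which $S'$ was selected is not alive under $x^*_{J_S}$. His list passed (R1), so this discards at most a $10\eta$ fraction of the pairs.
- The territory of $T$ contains a colliding leaf of $\Gamma$. This discards at most a $c/s$ fraction.

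For a remaining pair, let $Z$ consist of the leaves of $\Gamma$ that collide or have labels in $J_S$. Take $z$ from (H3). Define $\tau$ on $J_S$ to follow $z$ on labels of leaves of $\Gamma$, and to follow $x^*$ elsewhere. This is consistent because colliding leaves keep their values from $y^*$. Every nonempty subset of $T\setminus Z$ is feasible under $\tau$. So $S$ is alive under $\tau$, by Lemmas 5 and 6(b).

For $S'$, Lemma 6(a) and (1) give a usable $W'\subseteq T'$ with $\gamma|T'\setminus W'|\le b+1$ and $\bar q(W'\mid x^*_{J_S})>0$. Take $x$ consistent with $x^*_{J_S}$ such that $y=x_\pi\in A_{W'}$. On the part of $Z$ inside the territory, $y$ agrees with $y^*$. By (H3), we can change $y$ inside each subtree of the territory so that it agrees with $z$ there, and so that the subtree stays false if it was false.

The territory lies in a subtree that hangs off $W'$ at an OR gate, so the new $y$ is still in $A_{W'}$. No colliding leaf of $\Gamma$ was changed, so $W'$ is feasible under $\tau$. By Lemma 5 its value is at least $n^{-3b/2-1}$. Hence $S'$ is weakly alive under $\tau$.

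*Her replies on his turns.* Suppose a probe that he names is alive. Then it has a subset $U$ with $|U|\ge s-k$ and $|D(U)|\ge n^{-b}/2$. By (C3) and Lemma 3(e), it has an $s_1$-subset with a strong origin, and she chooses that subset. She shrinks his other probes arbitrarily.

Suppose he passes the checks. Draw a random leaf $i$ by choosing one of the probes to which she gave an origin, and then a leaf of that origin. We need three estimates.

First, by (R2) and Lemma 7(b), two independent random leaves meet at an OR gate with probability at least $0.98$. Such leaves have comparable exits. So there is a leaf $i_0$ such that, with probability at least $0.49$, the exit $e(i)$ lies on the path $\Pi$ from the root to $e(i_0)$.

Second, suppose $\Pi$ has a node with $\kappa\le L$, and let $v$ be the highest one. Let $\rho$ set to 1 the labels of the leaves of $\mathcal C$ below $v$. We claim that a usable $W$ with a leaf below $v$ has $\bar q(W\mid\rho)=0$. Take such a leaf with the deepest exit. Its label avoids $\rho$, so its exit is an OR gate. The child of that gate in $\mathcal C$ hangs off $W$ and is forced true by $\rho$, which proves the claim. By (R1) and Lemma 6(a), the leaf $i$ therefore lies below $v$ with probability at most $2\eta+k/s_1\le0.01$.

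Third, suppose he already has an anchor, and let $\Phi$ be the least depth of an exit of one of its leaves. In (R3), for $S$ with origin $T$, take $J_S$ to be the labels of the colliding leaves in the scene of $\mathcal H(u)$ and $T$. By (R2), (R3) and Lemma 7(b), with probability at least $0.96$ the leaf $i$ meets some leaf $j$ of his anchor at an OR gate and some leaf $j'$ of her anchor at an AND gate.

The leaves $j$ and $j'$ meet at the OR gate $e(j)$. If $i$ were not below $e(j)$, it would meet $j$ and $j'$ at the same gate. If $i$ were below the child of $e(j)$ outside $\mathcal C$, it would meet $j'$ at an OR gate. So $i$ is below the child in $\mathcal C$, and $e(i)$ is deeper than $\Phi$.

Call $i$ *good* if $e(i)$ lies on $\Pi$, has $\kappa(e(i))>L$, and is deeper than $\Phi$ when $\Phi$ is defined. A random leaf is good with probability at least $0.44$. So at least a tenth of his probes have $s_2$ good leaves, and she selects these as his new anchor.

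The exits of good leaves are OR gates on one path. The deepest of them has a child in $\mathcal C$ with $\kappa>L$, and she takes her next base in the subtree of that child. This restores the invariant and increases $\Phi$.

Thus she never fails a check, and he can complete at most $N$ turns. ∎

## 5 Random monotone formulas

Now let the labels $\pi(i)$ be independent and uniform. For a function $G$ of the leaves, define $D_G$ as $D$ was defined, with $G(x_\pi)$ in place of $f(x)$.

Given $S$ and $\rho$, define a weight $\omega(T)$ on sets of leaves. If $S\ne\emptyset$, put $\omega(T)=n^{-|S\setminus\pi(T)|}$. If $S=\emptyset$, put $\omega(T)=1/n$ when some leaf of $T$ has a label that is unique in $T$ and not fixed by $\rho$, and put $\omega(T)=1$ otherwise.

The first lemma holds for any bounded function. This is why depth plays no role.

**Lemma 10.** *Fix $G:\{0,1\}^N\to[-1,1]$, and fix $S$ and $\rho$ of total size at most $3L$. With probability at least $1-n^{-d/5}$,*
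$$D_{G-\mathbf EG}(S\mid\rho)^2\le n^{0.01}\sum_{0<|T|\le d}\hat G(T)^2\,\omega(T)+n^{-d/5}.$$

**Lemma 11.** *Conditions (C1)–(C3) hold with probability $1-O(n^{-3a})$.*

Both lemmas are proved in Appendix C.

**Lemma 12.** *For each fixed $x^*\in\Omega$, conditions (C4) and (C5) hold with probability $1-O(n^{-3a})$.*

*Proof.* The vector $y^*$ has distribution exactly $\mu_p$. For each node, apply Lemma 4(b) with $\theta=n^{-5a}$ to the event in (C4) and to its dual. For nodes of $\mathcal C$ the relevant event holds at $y^*$, so a union bound gives (C4).

Now condition on $y^*$. This determines the $O(n^{14a})$ scenes, each of size $O(n^{0.05})$. The labels remain independent, and each is uniform on at least $n/3$ variables. If a scene $\Gamma$ is not tidy, at least $c/2$ of its leaves repeat an earlier label. This has probability at most $(3|\Gamma|^2/n)^{c/2}=O(n^{-45a})$. ∎

## 6 Proof of Theorem 1

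**Theorem 1. [Formally]** *For every integer $a\ge10$ there is an algorithm running in time $n^{O_a(1)}$ with the following property for all large $n$. Let $p\in[1/3,2/3]$ with $pn$ an integer. Let $F$ be a shape with at most $n^a$ leaves, each of influence at least $n^{-a}$ under $\mu_p$, and let $\pi$ be a uniformly random labelling. The algorithm receives examples $(x,F(x_\pi))$ with $x$ uniform on $\Omega$. With probability at least $1-n^{-a}$ over $\pi$ and the examples, it outputs a polynomial-time computable hypothesis with error at most $n^{-a}$ on $\Omega$.*

*Proof.* Estimate every $D(S\mid\rho)$ with $|S|\le2s$ and $\rho$ of size at most $L$ to within $n^{-3L}$. By Hoeffding's inequality, polynomially many examples achieve this with probability $1-n^{-3a}$. The estimates include $D(\emptyset\mid\rho)=\mathbf E[f\mid\rho]$.

On input $x^*$, the hypothesis proceeds as follows.

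1. If some $\beta$ and some $\rho$ of size at most $L$ consistent with $x^*$ have estimated $\Pr[f\ne\beta\mid\rho]\le n^{-2L}$, output $\beta$.
2. Otherwise, output 1 exactly when player 1 can force a win in finitely many turns.

There are $O(n^L)$ restrictions, so the first rule errs on an $O(n^{-L})$ fraction of $\Omega$. It applies whenever $\kappa(\mathrm{root})\le L$. When it does not apply, Theorem 9 shows that the second rule is correct provided (C1)–(C5) hold. By Lemmas 11 and 12, the expected error is $O(n^{-3a})$. Markov's inequality finishes the proof. ∎

*Proof of Corollary 2.* Ignore slices of measure less than $n^{-e-2}$. These include all slices with $|p-1/2|>(\log n)/\sqrt n$. For every other slice, filter the examples and run Theorem 1 with an integer constant $a'\ge a+2e+10$. Then use fresh examples to choose the best of its hypothesis and the two constants. This proves case 1.

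In case 3, all leaves have the same influence. If it is below $n^{-a'}$, then $\operatorname{Var}_{\mu_p}F\le Nn^{-a'}$ by the Poincaré inequality. Some constant then has expected error at most $2n^{-2e-10}$ on that slice, and Markov's inequality applies.

We reduce case 2 to case 1. Let $g_v(p)$ be the probability that node $v$ is true, and put $\lambda_v=g_v'/(g_v(1-g_v))$. Leaves have $\lambda_v\le5$. At an AND gate with children $w$,
$$g_v'/g_v=\sum_w\lambda_w(1-g_w)\le\ln(1/g_v)\max_w\lambda_w,$$
so $\lambda_v\le(1+\ln(1/g_v))\max_w\lambda_w$. OR gates are dual.

As long as all influences are at least $n^{-a}/2$, both $g_v$ and $1-g_v$ are at least $n^{-a}/6$. The depth bound then gives $\lambda_v\le n^{1/3+o(1)}$. An influence is a product of factors $g_w$ and $1-g_w$, so the same computation bounds its logarithmic derivative by $n^{1/3+o(1)}$. By continuity, influences change by a factor $1+o(1)$ over the range $|p-1/2|\le(\log n)/\sqrt n$. ∎

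## 7 Discussion

**What the learner uses.** The algorithm needs only the averages of $f$ under restrictions of constantly many variables. It is therefore a statistical query algorithm. The exponent of its running time is a very large function of $a$, and we have not tried to reduce it.

**Limits of the result.** Fixing leaves of small influence one at a time turns any shape into a constant or a shape with all influences at least $n^{-a}$. This changes the read-once function on measure at most $Nn^{-a}$. It does not remove the influence condition from Theorem 1, because the algorithm measures $f$ much more precisely than that. We leave the case of arbitrary shapes open.

We also leave open the case of randomly negated leaves. Check (R1) relies on monotonicity to tell which player a restriction helps.

## A Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** (a) The subtrees hanging off a set are disjoint, so $q$ is a product with one factor for each. Every subtree hanging off $T\cup T'$ hangs off $T$ or $T'$.

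(b) Consider a subtree hanging off $W$. If it misses $T$, it hangs off $T$. Otherwise, on $A_T$, it computes a nonconstant monotone function of its leaves in $T$. Give all those leaves the value that makes the subtree passive.

(c) On $A_T$, the function $F$ is a read-once formula $F_T$ in the leaves of $T$. Its top coefficient is $\operatorname{sgn}(T)$, and its leaves meet at gates of the same types as in $F$. These types determine a read-once formula, because its minterms are the maximal sets whose pairs all meet at AND gates [Gur77]. So $F_{T\cup T'}$ equals $F_TF_{T'}$ in the AND case and $F_T+F_{T'}-F_TF_{T'}$ in the OR case.

(d) The paths from the root of the subtree to the $j$ fixed leaves split into at most $2j$ unbranched stretches. Depending on the subtrees hanging off it, a stretch either passes its input through or outputs a constant. These behaviours are independent, and they determine the value of the subtree. It suffices to show that each possible behaviour has probability at least $n^{-a}/3$.

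A stretch passes its input through whenever a given leaf below it is pivotal for $F$. If a stretch can output the constant $\beta$, it has a gate at which an input $\beta$ decides the output. It then outputs $\beta$ whenever a given leaf of the subtree hanging there is pivotal and equal to $\beta$.

(e) Order $T$ from left to right, and take $3b$ disjoint blocks of $s_1$ consecutive leaves. A subtree hanging off a block either hangs off the pair of its extreme leaves or lies strictly between them. By (a), subtrees of the first kind contribute a factor of at least $n^{-2a}$. Subtrees of the second kind hang off $T$, and they are different for different blocks. So for some block they contribute at least $q(T)^{1/(3b)}\ge n^{-1}$. That block is strong. ∎

**Proof of Lemma 4.** We use hypercontractivity [OD14, Chapters 9 and 10]: under $\mu_p$ with $p\in[1/3,2/3]$, a polynomial $P$ of degree $m$ satisfies $\|P\|_j\le(3j)^{m/2}\|P\|_2$ for $j\ge2$. With Hölder's inequality and $j=\log n$, this gives the standard bound
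$$\sum_{|T|\le2d}\hat A(T)^2\le\Pr[A]^2\operatorname{polylog}n\qquad\text{whenever }\Pr[A]\ge\nu^3.\tag{4}$$

Write $m_z=\Pr[A\mid z]$ and $I_i(z)=\sum_{T\ni i,|T|\le2d}\widehat{A_z}(T)^2$. Let $\varepsilon>0$ be a small constant. Build a family $\mathcal Z$, starting from the empty assignment. Whenever $z\in\mathcal Z$ has size less than $d$ and $m_z\ge\nu^3$, add both of its extensions to every $i$ with $I_i(z)\ge\varepsilon m_z^2$. By (4), $|\mathcal Z|\le\operatorname{polylog}n$.

Let $\Gamma(A)$ consist of all $i$ with $I_i(z)\ge n^{-0.045}m_z^2$ for some $z\in\mathcal Z$ with $m_z\ge\nu^3$. By (4), it has size at most $n^{0.05}$.

Given any $z$ of size at most $d$, take a maximal $z'\in\mathcal Z$ contained in it. If $m_{z'}<\nu^3$, then $m_z=O(\nu^3)$, and (a) follows from Parseval's identity. Otherwise every coordinate fixed by $z$ but not by $z'$ has $I_i(z')<\varepsilon m_{z'}^2$, so $m_z\ge m_{z'}/2$. Each coefficient $\widehat{A_z}(T)$ is a bounded combination of the coefficients $\widehat{A_{z'}}(T\cup U)$, where $U$ ranges over subsets of these coordinates. So the sum in (a) is $O(I_i(z'))$, which proves (a).

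In both cases $m_{z'}\le\max(2m_z,\nu^3)$. So the event in (b) implies that $y\in A$ and that $y$ extends some $z'\in\mathcal Z$ with $m_{z'}\le2\theta$. This has probability at most $2\theta|\mathcal Z|$. ∎

## B Proof of Lemma 8

A *cell* is a highest node of $\mathcal C$ with $\kappa\le2c$. There are at least $L/(2c)$ cells below $u$. Choose one leaf of $\mathcal C$ in each, and take the union of the paths from $u$ to the chosen leaves.

Cut this tree into *segments*. Each segment starts at $u$ or at a child of a branching node, and ends at the next branching node or leaf. A segment is *costly* if the subtrees hanging at its OR gates are all false with probability at most $n^{-1/(4s)}$. Since influences are at least $n^{-a}$, a downward path meets at most $4as$ costly segments.

**Case 1: there are no $s$ pairwise incomparable costly segments.** Then there are at most $4as^2$ costly segments. Classify the chosen leaves by the lowest costly segment on their path, if there is one. Since $L\gg s$, some class has $2s^2$ leaves. Split these into $s$ sets of size $2s$. Each unit consists of $M$ copies of one such set $T$. Its territory consists of the subtrees of the cells that meet $T$.

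We check that $T$ is strong. The subtrees hanging above $u$, together with those hanging at OR gates down through the common costly segment, contribute at least $n^{-a}$ to $q(T)$. The other OR gates lie on at most $4s$ segments that are not costly, and contribute at least $n^{-1}$. The subtrees hanging at AND gates below $u$ are rooted in $\mathcal C$, and contribute at least $3^{-2L}$.

**Case 2: there are $s$ pairwise incomparable costly segments.** Each gives one unit, whose territory is the subtree at the top of the segment. An AND gate of a segment either is its last node or lies inside a cell. So the OR gates of the segment form at most $2c$ runs. The top gate $w$ of one of these runs is *safe*, meaning false with probability $n^{-\Omega(1)}$.

After rebracketing, every safe subformula contains two disjoint safe subformulas, and every subtree hanging at an AND gate on the way down to either of them is safe. To see this, let $\varphi$ be the probability that the subformula is false.

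- If its top gate is an AND, take the two children.
- Otherwise, consider the inputs to its maximal top OR. If one of them is false with probability at most $\varphi^{1/3}$, it is an AND gate, and we take its children.
- If none is, greedily split the inputs into two groups, each entirely false with probability at most $\varphi^{1/3}$.

Repeating this step inside $w$ gives $M$ disjoint safe subformulas, which we call *twigs*. A twig has $\Omega(\log n)$ leaves, so it contains a subformula with between $2s$ and $4s$ leaves. Let $T$ consist of $2s$ of these leaves. Then $q(T)\ge3^{-4s}n^{-a}$, so $T$ is strong. These $M$ sets form the unit.

**The three properties.** Property (H1) holds by construction. In both cases, every proper ancestor of the root of a territory subtree lies in $\mathcal C$ and has $\kappa>2c$. So for a subtree that hangs off $T$ outside the territory:

(∗) At an AND gate, it is true at $y^*$. At an OR gate, it cannot be forced true by $2c$ true leaves of $y^*$.

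For (H2), discard $T$ if its territory contains a true leaf of $Z$, or, in Case 2, if its twig meets $Z$. This discards at most a $2c/s+2L/(sM)\le\eta$ fraction of the list. Every remaining $T$ misses $Z$. We bound the factors of $q(T\mid y^*_Z)$.

At OR gates, fixing false leaves only helps. By (∗) and Lemma 3(d), the subtrees containing true leaves of $Z$ contribute at least $(n^{-a}/3)^{4c}$ in total. The others contribute no less than they do to $q(T)$.

At AND gates, the subtrees above $u$ contribute at least $n^{-5a}$ by (C4). Those rooted in $\mathcal C$ below $u$ contribute at least $3^{-2L}$. In Case 2, the constantly many safe subtrees between $w$ and the twig contribute $1-o(1)$, and the subtrees inside the twig are unaffected. Altogether $q(T\mid y^*_Z)\ge n^{-b/4}$.

For (H3) in Case 1, let $z$ be 0 on the leaves of the territory that are outside $\mathcal C$, and let it agree with $y^*$ elsewhere. Subtrees hanging off $T\setminus Z$ at AND gates are rooted in $\mathcal C$, so they can still be true. Those at OR gates can be false, either by (∗) or because they contain no leaf fixed to 1. Since $z\le y^*_Z$, the last requirement also holds.

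In Case 2, take any point of $A_{T\setminus Z}$. Let $z$ follow this point inside the territory and follow $y^*$ outside. By (∗), $q(T\setminus Z\mid z)>0$. Setting $T\setminus Z$ to 0 in that point makes the territory false. ∎

## C Proofs of the probabilistic lemmas

**Proof of Lemma 10.** Put $\psi_T=D_{\phi_T}(S\mid\rho)$, which depends only on the labels of $T$. Then $D_{G-\mathbf EG}(S\mid\rho)=\sum_{T\ne\emptyset}\hat G(T)\psi_T$. On $\Omega$ we have $\sum_j\phi(x_j)=0$. So $\psi_T$ averages to zero over any one of its labels, and the $\psi_T$ are orthogonal.

*High degrees.* We can write $\psi_T=\mathbf E_x[w(x)\phi_T(x_\pi)]$ with $w$ bounded. Therefore
$$\mathbf E_\pi\psi_T^2\le O(1)\,\mathbf E_{x,x'}\Big|\frac1n\sum_j\phi(x_j)\phi(x'_j)\Big|^{|T|}.$$
The inner average has absolute value at most 1, and it is a rescaled, centered hypergeometric variable. By Hoeffding's inequality, the right side is $O(n^{-d/2})$ for $|T|>d$. So the terms with $|T|>d$ have a sum whose square is at most $n^{-d/4}$, except with probability $O(n^{-d/4})$.

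*A pointwise bound.* For $|T|\le d$ we have $|\psi_T|=O(\omega(T))$. For $S\ne\emptyset$, fix the variables in $S\cap\pi(T)$, and let $t$ be the number of ones in the rest of $S$. The conditional mean of $\phi_T(x_\pi)$ is a polynomial in $t/n$ with bounded degree and bounded coefficients. The alternating sum takes its finite difference of order $|S\setminus\pi(T)|$. For $S=\emptyset$, use the fact that $\phi(x_j)$ has mean $O(1/n)$ given constantly many other coordinates.

*Low degrees.* We symmetrize, as in the theory of $U$-statistics [dlPG99]. Let $\pi'$ be an independent labelling, and let $\pi^U$ use $\pi'$ on $U$ and $\pi$ elsewhere. Put
$$\tilde\psi_T=\sum_{U\subseteq T}(-1)^{|U|}\psi_T(\pi^U),\qquad \tilde Z=\sum\hat G(T)\tilde\psi_T,\qquad \tilde V=\sum\hat G(T)^2\tilde\psi_T^2,$$
where the last two sums run over $0<|T|\le d$. The low-degree part is $Z=\mathbf E[\tilde Z\mid\pi]$. By Cauchy–Schwarz, with $0/0=0$,
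$$Z^2\le\mathbf E[\tilde Z^2/\tilde V\mid\pi]\cdot\mathbf E[\tilde V\mid\pi].$$

Exchanging $\pi(i)$ with $\pi'(i)$ negates exactly those $\tilde\psi_T$ with $i\in T$. So, given the unordered pairs of labels, $\tilde Z$ is a polynomial of degree $d$ in independent signs, with variance $\tilde V$. By hypercontractivity and Jensen's inequality, every fixed moment of the first factor is $O(1)$. Hence that factor is at most $n^{0.005}$, except with probability $n^{-d}$.

Finally, resampling labels increases the expectation of $\omega(T)$ by at most a constant factor. For $S\ne\emptyset$, covering $j$ new elements of $S$ has probability $O(n^{-j})$. For $S=\emptyset$, a resampled label is unique and unfixed with probability $1-O(1/n)$. The pointwise bound now gives $\mathbf E[\tilde V\mid\pi]=O\big(\sum\hat G(T)^2\omega(T)\big)$. ∎

**Proof of Lemma 11.** We apply Lemma 10 to $n^{O(L)}$ fixed instances. Since $d\gg L$, a union bound covers them all.

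*Condition (C1).* Fix a window $X$ and expose the labels outside it. For each nonempty $W\subseteq X$ and each assignment $\xi$ to $X\setminus W$, consider the set of $x\in\Omega$ for which $A_W$ holds when $X\setminus W$ follows $\xi$ and the leaves outside $X$ follow $x_\pi$. Apply Lemma 4(a) to each of these sets, viewed as events under $\mu_p$ on $\{0,1\}^n$. Let $\Gamma^*\subseteq[n]$ be the union of the resulting sets.

Now expose the labels of $X$. Mark a leaf spoiled if its label lies in $\Gamma^*$ or is repeated in $X$. More than $c$ leaves are spoiled with probability $O(n^{-0.45c})$. This is small enough for all $O(n^{12a})$ windows.

Let $U$ and $\rho$ be as in (C1), and let $\emptyset\ne W\subseteq U$. For an assignment $\xi$ to $U\setminus W$, let $R(\xi,\sigma)$ be the probability of $A_W$ given $\rho$ and $x_{\pi(U)}=\sigma$, when $U\setminus W$ follows $\xi$ and the other leaves follow $x_\pi$.

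Changing $\sigma$ changes $R(\xi,\sigma)$ by a factor $1\pm O(n^{-0.02})$, plus negl. To see this, condition further on the labels of $X\setminus U$ and apply Lemma 4(a). Passing between $\mu_p$ and $\Omega$ is harmless. Indeed $\mu_p(\Omega)=\Theta(n^{-1/2})$, and every pattern on constantly many coordinates has the same probability under the two measures up to a factor $1\pm O(1/n)$.

If $\sigma$ agrees with $\xi$, then $R(\xi,\sigma)=\bar q(W\mid\rho,\sigma)=O(\bar q(W\mid\rho))$. So $R(\xi,\sigma)\le O(\bar q(W\mid\rho))+\text{negl}$ for every $\sigma$. Taking $\xi$ from Lemma 3(b) and averaging over $\sigma$ gives (1).

For (2), write $F=\sum_{W\subseteq U}G_W\prod_{i\in W}y_i$, where $G_W$ is $\partial_WF$ with $U\setminus W$ set to 0. Then
$$D(\pi(U)\mid\rho)=\sum_{W\subseteq U}D_{G_W}\big(\pi(U\setminus W)\mid\rho,\ x_{\pi(W)}=\mathbf 1\big).$$
By what we have shown about $R$, the term $W=U$ is $(1\pm O(n^{-0.02}))\operatorname{sgn}(U)\bar q(U\mid\rho)$, up to negl. A term with $1\le|U\setminus W|\le k_0$ is an alternating sum of values $R(0,\sigma)$. So it is $O(n^{-0.02})\,\bar q(W\mid\rho)+\text{negl}$.

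For the remaining terms, condition only on the labels of $U$, on which $G_W$ does not depend, and apply Lemma 10. The sum on its right side does not involve $\rho$, and it has mean $O(n^{-k_0})$. By Markov's inequality, it is at most $n^{-k_0/2}$ except with probability $O(n^{-k_0/2})$. So these terms are negligible for all windows at once.

*Condition (C2).* By Lemma 4(a), fixing constantly many leaves outside $\Gamma(X)$ changes $q(W\mid z)+\nu$ by a factor $1+o(1)$. So it suffices to estimate $\bar q(W\mid\rho)$ in terms of the part of $z$ inside $\Gamma(X)$.

Fix $X$, $W$, $\rho$, and any assignment $z$ to at most $2L$ leaves of $\Gamma(X)$. Let $G$ be the indicator of $A_W$ with $z$ substituted, and put $m=q(W\mid z)+\nu$. By (4), or by Parseval's identity when $q(W\mid z)<\nu^3$, we have $\sum_{|T|\le d}\hat G(T)^2\le m^2\operatorname{polylog}n$.

Expose the labels in order, beginning with $\Gamma(X)$. For $i\notin\Gamma(X)$, let $Y_i$ be the sum of $\hat G(T)^2$ over the sets $T$ with $|T|\le d$ whose last leaf is $i$ and for which $\pi(i)$ is fixed by $\rho$ or is repeated in $T$. Lemma 4(a) gives $0\le Y_i\le n^{-0.04}m^2$. The conditional means of the $Y_i$ sum to at most $m^2\operatorname{polylog}(n)/n$. By the Chernoff bound for adapted sequences, $\sum_iY_i\le n^{-0.03}m^2$ except with probability $\exp(-\Omega(n^{0.01}))$.

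Suppose $\pi$ satisfies the hypothesis of (C2) and $\rho$ induces this $z$. A nonempty $T\subseteq\Gamma(X)$ with $\hat G(T)\ne0$ has distinct unfixed labels, so $\omega(T)=1/n$. Every other $T$ with $\hat G(T)\ne 0$ and $\omega(T)=1$ is counted in some $Y_i$. Lemma 10 with $S=\emptyset$ now gives $|\bar q(W\mid\rho)-q(W\mid z)|=o(m)$, which implies (C2).

*Condition (C3).* We use a moment argument in the style of [KVu00]. Fix $S$, and put
$$w(T_0)=\sum_{T\supseteq T_0,\ |T|\le d}\hat F(T)^2\le q(T_0).$$
By Lemma 10,
$$D(S)^2\le n^{0.01}\Big(n^{-k/2}+\sum_{T_0}w(T_0)\Big)+n^{-d/5},$$
where $T_0$ ranges over the sets of size $|S|-k/2$ that $\pi$ maps injectively into $S$.

Call $T_0$ *light* if all its subsets of size $|S|-k$ have $q<n^{-3b}$. Let $V$ be the contribution of light sets to the last sum. For every set $Y$ of constantly many leaves,
$$\sum_{T_0\text{ light}}w(T_0)\,(s/n)^{|T_0\setminus Y|}=O(n^{-3b}),$$
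where this sum runs over all light sets, regardless of their labels. Indeed, the sets with $|T_0\setminus Y|\ge k/2$ contribute $O(n^{-k/2})$. Each other set contains some $T_1\subseteq Y$ with $q(T_1)<n^{-3b}$, and $\sum_{T_0\supseteq T_1}w(T_0)\le2^dq(T_1)$.

Expanding $V^j$ and summing over one set at a time gives $\mathbf EV^j=O(n^{-3bj})$ for $j=d$. So $V\le n^{1-3b}$ except with probability $O(n^{-d})$, and we take a union bound over $S$. If $|D(S)|\ge n^{-b}/2$, then some set that is not light must be mapped injectively into $S$. It contains the set that (C3) requires. ∎
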